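\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsthm,amsmath,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ff}{\mathbb F}
\newcommand{\ee}{\mathbb E}
\newcommand{\mC}{\mathcal C}
\newcommand{\cW}{\mathscr W}
\newcommand{\cV}{\mathscr V}
\newcommand{\cE}{\mathcal E}
\newcommand{\bfM}{\boldsymbol M}
\newcommand{\bfX}{\boldsymbol X}
\newcommand{\bfY}{\boldsymbol Y}
\newcommand{\bfZ}{\boldsymbol Z}
\newcommand{\bfU}{\boldsymbol U}
\newcommand{\bfH}{\boldsymbol H}
\newcommand{\bfS}{\boldsymbol S}
\newcommand{\bfT}{\boldsymbol T}
\DeclareMathOperator{\BSC}{BSC}

\begin{document}

\title{Linear codes on BMS wiretap channels: From weak to strong secrecy}
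\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider binary linear coset codes that attain, with weak secrecy, the secrecy capacity of a binary memoryless symmetric (BMS) wiretap channel whose eavesdropper is strictly noisier than its receiver. Replace the eavesdropper's channel with any strictly noisier BMS channel of positive capacity. We show that the leakage of the unmodified codes becomes exponentially small if and only if all the parity checks that reveal a message bit have linear weight. This follows from a leakage bound that holds for every linear coset code and does not involve the block length. We also prove a sharp threshold theorem for code smoothing, and a version of the bound that allows checks of low weight. The latter implies that nested regular LDPC codes with row weight $a\ln n$ and maximum likelihood decoding support strong secrecy at all rates below the difference of the two capacities, provided that $a$ exceeds an explicit constant, which cannot be lowered. This answers a question of Pathegama and Barg.
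\end{abstract}

\maketitle

\section{Introduction}

\subsection{The wiretap channel}
In the model introduced by Wyner \cite{Wyner}, a sender encodes a uniform message $\bfM$ into a word $\bfX\in\ff_2^n$. The intended receiver sees the output $\bfY$ of $n$ uses of a channel $\cW_B$, and an eavesdropper sees the output $\bfZ$ of $n$ uses of a channel $\cW_E$. All channels in this paper are binary-input memoryless symmetric (BMS), and all schemes are \emph{linear coset codes}. Such a code is a pair of binary linear codes $\mC_E\subsetneq\mC_B$. The message is a coset in $\mC_B/\mC_E$, and $\bfX$ is a uniform element of that coset.

We write $L(\cW)=I(\bfM;\bfZ)$ for the \emph{leakage} to an eavesdropper whose channel is $\cW$. A sequence of codes has \emph{weak secrecy} if $L(\cW_E)=o(n)$ and \emph{strong secrecy} if $L(\cW_E)\to0$. The two requirements lead to the same secrecy capacity \cite{CK,MW}, but for a given code family the second is usually much harder to verify.

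\subsection{Weak secrecy, strong secrecy, and linear codes}
Weak secrecy follows whenever $\mC_E$ achieves the capacity of $\cW_E$, and many constructions are based on this principle \cite{Wyner,TDCMM}. Such \emph{capacity-based} codes need not be strongly secure on $\cW_E$; see \cite{BL} and \cite[Prop.~4.2]{PB23}. Strong secrecy is normally derived from a different property, known as resolvability or smoothing, which requires a noisy codeword of $\mC_E$ to look like a noisy uniform word. The standard conversions to strong secrecy \cite{MW,BTV} add a hashing stage, so they say nothing about the original code.

Two general tools are available for smoothing a given linear code. One is the second moment bound in terms of the dual weight enumerator (see \cite{DDRT} for this bound and its refinements). The other is Samorodnitsky's comparison with the erasure channel \cite{Sam}, applied to secrecy in \cite{PB23}. On a binary symmetric channel $\BSC(p)$, the plain second moment bound needs the rate of $\mC_E$ to be at least $\log_2(1+(1-2p)^2)$, and the erasure comparison needs it to be at least $(1-2p)^2$. Both values exceed the capacity of the channel.

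Strong secrecy at the optimal rate has therefore been studied one family at a time. For nested codes from Gallager's regular ensemble with logarithmic row weight, Pathegama and Barg \cite{PB25} proved that $L(\cW_E)=O(\log^2n)$ and asked whether the leakage in fact vanishes. They also pointed out that the available general arguments stop at leakage of order $\sqrt n$.

\subsection{Our results}
We show that for linear codes there is a general passage from weak to strong secrecy. It leaves the code unchanged and costs an arbitrarily small margin in the eavesdropper's noise.

Our bounds depend on the code in two ways. The first is through the divergence $D(\mC_E;\cW)$ between the outputs of $\cW$ for a uniform codeword of $\mC_E$ and for a uniform word. This is the usual upper bound on $L(\cW)$, called effective secrecy in \cite{HK}, and it equals $L(\cW)$ when $\mC_B=\ff_2^n$. The second is through the \emph{message checks}, that is, the vectors $u\in\mC_E^\perp\setminus\mC_B^\perp$. These are the parities of $\bfX$ that reveal one bit of $\bfM$. Let $A_w$ be the number of message checks of weight $w$, and let $d$ be their minimum weight.

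Call $\cW'$ \emph{$\epsilon$-noisier} than $\cW$ if one use of $\cW'$ conveys at most $e^{-\epsilon}$ times as much information about any random variable as one use of $\cW$. Call it \emph{strictly noisier} if this holds for some $\epsilon>0$. Any increase of the noise of a BSC, an erasure channel, or a Gaussian channel makes it strictly noisier. We prove that for every linear coset code, every $\epsilon\in(0,1]$, and every $\cW'$ that is $\epsilon$-noisier than $\cW$,
\begin{equation}\label{eq:main}
\frac12\,\eta(\cW')^{d}\le L(\cW')\le\frac6\epsilon\exp\Big(\frac\epsilon2D(\mC_E;\cW)-\frac{\epsilon^2}{6}d\Big)
\end{equation}
(Theorem~\ref{thm:main}). Here $\eta$ is a channel parameter that equals $(1-2p)^2$ for $\BSC(p)$. To cover codes with checks of low weight, we also show that for every integer $k\ge0$,
\begin{equation}\label{eq:light}
L(\cW')\le K\Big(\sum_{w\le k}A_w\,\eta(\cW)^w\Big)^{1/2}+K\exp\big(D(\mC_E;\cW)-ck\big),
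\end{equation}
where $c,K>0$ depend only on $\epsilon$ (Theorem~\ref{thm:light}). Thus the weight enumerator in the second moment bound can be cut off at weights comparable with $D(\mC_E;\cW)$. The block length does not appear in either bound. These bounds and their proofs yield the following results.

\begin{enumerate}
\item Suppose that $\cW_E$ is strictly noisier than $\cW_B$ and that a sequence of linear coset codes attains the secrecy capacity with weak secrecy. On any channel of positive capacity that is strictly noisier than $\cW_E$, its leakage is $e^{-\Omega(n)}$ if and only if $d=\Omega(n)$. If instead $\mC_E$ achieves the capacity of a BSC, the same equivalence holds on every BMS channel of smaller positive capacity (Theorem~\ref{thm:wtc}).
\item Every linear code of dual distance $d$ has a smoothing threshold of width $O(d^{-1/2})$, with Gaussian tails (Theorem~\ref{thm:threshold}).
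\item Below the $\sqrt n$ barrier, security in total variation needs no noise margin. If $d=\Omega(n)$ and $D(\mC_E;\cW)=o(\sqrt n)$, then the code is semantically secure on $\cW$ itself, provided that $\cW$ is not noiseless (Theorem~\ref{thm:same}).
\item The nested LDPC codes of \cite{PB25} with row weight $a\ln n$ are strongly secure on $\cW_E$ with high probability if $a\ln(1/\eta(\cW_E))>1$. Their leakage grows polynomially if $a\ln(1/\eta(\cW_E))<1$. This holds for all design rates strictly between the two capacities (Theorem~\ref{thm:ldpc}).
\end{enumerate}

The closest precedents concern decoding. They are the threshold theorem of Tillich and Z\'emor \cite{TZ} and its use in \cite{PSW} to pass from list decoding to unique decoding. For the BSC, a threshold in total variation is also an instance of cutoff for a random walk on an abelian group, for which general criteria appear in \cite{Salez,PS25,PS26,BHS}. We do not claim that qualitative statement as new. What we need here are tail bounds, for mutual information and on all BMS channels. Bogdanov and Guo \cite{BG} showed that sparse matrices with independent entries are good extractors, and determined the necessary density up to a constant factor.

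R\'enyi divergences of order slightly above 1 are used in \cite{Hayashi,PB25} to bound the KL divergence. Our starting point is that for linear codes this step can be reversed: the KL divergence bounds a R\'enyi divergence on a slightly noisier channel. This inequality is in the spirit of \cite{Sam}. Its proof combines a change of measure, as in \cite{TW}, with the telescoping argument used to compare channels \cite{KM,CK}. The proof of \eqref{eq:light} borrows the use of complex noise parameters and conformal maps from work on heat smoothing \cite{MN,EI}.

\section{Preliminaries}

Rates, capacities $C(\cW)$, and the binary entropy $h$ are measured in bits. Divergences and mutual information are measured in nats.

A BMS channel $\cW$ has an output alphabet, finite or not, with an involution that exchanges $\cW(\cdot|0)$ and $\cW(\cdot|1)$. Let $Q=Q_\cW$ be the average of these two distributions. The density of $\cW(\cdot|x)$ with respect to $Q$ is $1+(-1)^xt(z)$, where $|t|\le1$ and $t$ is odd under the involution. Put
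\[
\eta(\cW)=\ee_Q\,t^2,\qquad \kappa(\cW)=1-\ee_Q|t|.
\]
The channel $\cW$ is a degraded version of the erasure channel with erasure probability $\kappa(\cW)$, and $\kappa(\cW)>0$ unless $C(\cW)=1$. Expectations and norms of functions of $z=(z_1,\dots,z_n)$ are taken with respect to $Q^n$.

Let $F_x(z)=\prod_i(1+(-1)^{x_i}t(z_i))$. If the input is uniform on a linear code $\mC$, the output has density
\begin{equation}\label{eq:density}
f_\mC(z)=\frac1{|\mC|}\sum_{x\in\mC}F_x(z)=\sum_{u\in\mC^\perp}\ \prod_{i:u_i=1}t(z_i).
\end{equation}
A vector $x\in\ff_2^n$ acts on outputs by applying the involution on its support. This action preserves $Q^n$, and $f_\mC$ is invariant under $\mC$. We write $f_E,f_B$ for the densities of $\mC_E,\mC_B$, and $\Pi_E,\Pi_B$ for the operators that average over these two groups. These operators are conditional expectations, and $f_B=\Pi_Bf_E$.

\subsection{R\'enyi divergences}
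If $P$ has density $f$ with respect to $Q$, then $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\ee_Qf^\alpha$ for $\alpha>0$, $\alpha\ne1$, and $D(P\|Q)=\ee_Qf\ln f$. We denote these quantities for the density $f_\mC$ by $D_\alpha(\mC;\cW)$ and $D(\mC;\cW)$. For $\bfX$ uniform on $\mC$,
\begin{equation}\label{eq:DI}
D(\mC;\cW)=nC(\cW)\ln2-I(\bfX;\bfZ).
\end{equation}
For a coset code,
\begin{equation}\label{eq:L}
L(\cW)=\ee f_E\ln\frac{f_E}{f_B}=D(\mC_E;\cW)-D(\mC_B;\cW).
\end{equation}
We also put
\[
\Delta_\alpha(\cW)=\|f_E-f_B\|_\alpha,\qquad\tau(\cW)=\tfrac12\Delta_1(\cW).
\]
By symmetry, $L(\cW)$ and $\tau(\cW)$ are the divergence and the total variation distance between $P_{\bfZ|\bfM=m}$ and $P_{\bfZ}$ for \emph{every} message $m$. Upper bounds on them are therefore bounds on semantic security \cite{BTV}.

\subsection{Channel comparison}\label{sec:comparison}
Formally, $\cW'$ is $\epsilon$-noisier than $\cW$ if $I(\bfU;\bfZ')\le e^{-\epsilon}I(\bfU;\bfZ)$ for every Markov chain $\bfU-\bfX-(\bfZ,\bfZ')$ in which $\bfX$ is one bit and $\bfZ,\bfZ'$ are the outputs of $\cW,\cW'$. Let $\cW_\lambda$ be the channel that delivers the output of $\cW$ with probability $\lambda$ and an erasure otherwise. The definition says that $\cW_{e^{-\epsilon}}$ is less noisy than $\cW'$. The less noisy order extends to $n$ channel uses \cite{KM}, \cite[Prob.~6.18]{CK}, so for every coset code
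\begin{equation}\label{eq:lessnoisy}
L(\cW')\le L(\cW_{e^{-\epsilon}}).
\end{equation}

The quantity $I(\bfU;\bfZ)$ is the Jensen gap of a convex function of the input bias $b\in[-1,1]$, whose second derivative is $\ee_Q[t^2/(1-b^2t^2)]$. Hence for $p<p'<1/2$, the channel $\BSC(p')$ is $\epsilon$-noisier than $\BSC(p)$ with $e^{-\epsilon}=(1-2p')^2/(1-2p)^2$. For a Gaussian channel, this second derivative is continuous on $[-1,1]$ and strictly decreases when noise is added, so these channels are also strictly ordered.

For $\xi\in(0,1]$, let $\cW^{+\xi}$ reveal the input with probability $\xi$ and act as $\cW$ otherwise, the receiver knowing which case occurred. Then
\begin{equation}\label{eq:enhance}
C(\cW^{+\xi})=\xi+(1-\xi)C(\cW),\qquad\eta(\cW^{+\xi})=\xi+(1-\xi)\eta(\cW).
\end{equation}
If $C(\cW)<1$, then $\cW$ is strictly noisier than $\cW^{+\xi}$. Indeed, $I(\bfU;\bfZ)\le(1-\kappa)I(\bfU;\bfX)$, and so $\xi I(\bfU;\bfX)+(1-\xi)I(\bfU;\bfZ)\ge(1+\xi\kappa)I(\bfU;\bfZ)$.

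We also need the effect of erasures on functions. Let $E_i$ denote integration over $z_i$. Every integrable $g$ is the sum over $T\subseteq[n]$ of the components $g_T=\prod_{i\in T}(I-E_i)\prod_{i\notin T}E_i\,g$, which are orthogonal if $g\in L^2$. Let $\bfS\subseteq[n]$ contain each coordinate independently with probability $\mu$, and put
\[
(\cE_\mu g)(\bfS,z)=\ee[g\mid z_i,\ i\in\bfS]=\sum_{T\subseteq\bfS}g_T(z).
\]
Norms of $\cE_\mu g$ include the average over $\bfS$. We have
\begin{equation}\label{eq:erasure}
\|\cE_\mu g\|_1\le\|g\|_1,\qquad\|\cE_\mu g\|_2^2=\sum_T\mu^{|T|}\|g_T\|_2^2 .
\end{equation}
The operator $\cE_\mu$ maps the output densities of $\cW$ to those of $\cW_\mu$.

\subsection{LDPC codes}\label{sec:ldpc}
A matrix $\bfH$ from Gallager's ensemble $\mathcal G(n,R,s)$ \cite{Gallager} consists of $\ell=(1-R)s$ independent \emph{layers}. The rows of a layer are the indicators of the blocks of a uniformly random partition of $[n]$ into blocks of size $s$. There are $m=\ell n/s$ rows in all. We assume that $s$ divides $n$ and round $\ell$ to an integer, which changes the design rate by $o(1)$ when $s\to\infty$. We use the following estimate from \cite[Lemma~3.3]{PB25}, which is based on \cite{MRRSW}: for $v\ne0$,
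\begin{equation}\label{eq:Hv}
\Pr(\bfH v=0)\le(2n)^{\ell/2}\Big(\frac{1+(1-2|v|/n)^s}{2}\Big)^{m}.
\end{equation}
In the nested ensemble $\mathrm{NC}(n,R_B,R_E,s)$ of \cite{PB25}, the code $\mC_E$ is the kernel of $\bfH\sim\mathcal G(n,R_E,s)$, and $\mC_B$ is the kernel of the first $(1-R_B)s$ layers of $\bfH$.

\section{Leakage of linear codes on BMS channels}

Throughout this section, $(\mC_B,\mC_E)$ is an arbitrary linear coset code.

\subsection{Plan of the proof}
By \eqref{eq:lessnoisy}, it suffices to treat the channel $\cW_{e^{-\epsilon}}$. We apply its erasures in two rounds. The first round turns a bound on the KL divergence into a bound on $\|f_E\|_\alpha$ for some $\alpha>1$. The second round damps the components of $f_E-f_B$ that depend on many coordinates. This damping is evident in $L^2$, where the density may be far too large, and we transfer it to $L^\alpha$. Interpolation does this when all message checks are heavy. When some of them are light, we separate them by analytic continuation.

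The first round is described by the following proposition, which is proved in the Appendix.

\begin{proposition}\label{prop:renyi}
Let $\mC$ be a binary linear code, let $\cW$ be a BMS channel, and let $\lambda$ and $\alpha\lambda$ belong to $(0,1]$. Then
\begin{align*}
D_\alpha(\mC;\cW_\lambda)&\le D(\mC;\cW_{\alpha\lambda})\qquad\text{if }1<\alpha\le2,\\
D_\alpha(\mC;\cW_\lambda)&\ge D(\mC;\cW_{\alpha\lambda})\qquad\text{if }0<\alpha<1.
\end{align*}
\end{proposition}

The first inequality fails for general input distributions. For instance, if the input is zero with probability $1/n$ and uniform otherwise, then $D=O(1)$ while $D_\alpha=\Omega(n)$ on any channel of positive capacity.

\subsection{Technical results}
In the next two lemmas, $1<\alpha\le2$ and $\theta=1-1/\alpha$, so that $\|f_\mC\|_\alpha=\exp(\theta D_\alpha(\mC;\cW))$.

\begin{lemma}\label{lem:contract}
For every BMS channel $\cV$ and every $\mu\in(0,1]$, the operator $A=\cE_\mu(\Pi_E-\Pi_B)$ satisfies
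\begin{equation}\label{eq:norms}
\|A\|_{1\to1}\le2,\qquad\|A\|_{2\to2}\le\mu^{d/2}.
\end{equation}
Moreover, $\Delta_\alpha(\cV_\mu)\le2\mu^{\theta d}\exp(\theta D_\alpha(\mC_E;\cV))$.
\end{lemma}

\begin{proof}
The first bound holds because conditional expectations contract $L^1$. For the second, decompose $L^2$ according to the characters of the action of $\ff_2^n$. The operator $\Pi_E-\Pi_B$ is the orthogonal projection on the sum of the subspaces with characters $u\in\mC_E^\perp\setminus\mC_B^\perp$. A function with character $u$ is odd in every $z_i$ with $u_i=1$, so it is annihilated by the corresponding $E_i$. Its components $g_T$ therefore vanish for $|T|<d$, and \eqref{eq:erasure} gives the claim.

Since $1/\alpha=(1-2\theta)+2\theta/2$, the Riesz--Thorin theorem yields $\|A\|_{\alpha\to\alpha}\le2\mu^{\theta d}$. Finally, $\Delta_\alpha(\cV_\mu)=\|Af_E\|_\alpha$.
\end{proof}

The next lemma returns from norms to mutual information, without the usual factor that depends on the size of the message set.

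\begin{lemma}\label{lem:entropy}
For every BMS channel, $L(\cW)\le\Delta_\alpha(\cW)/\theta$.
\end{lemma}

\begin{proof}
Write $f_E=a+b$ with $a=\min(f_E,f_B)$ and $b=(f_E-f_B)_+$. Put $a'=\Pi_Ba$ and $b'=\Pi_Bb$, so that $a'+b'=f_B$. Note that $\ee b=\tau:=\tau(\cW)$, and assume that $\tau>0$. By \eqref{eq:L} and the log-sum inequality,
\[
L(\cW)\le\ee\,a\ln(a/a')+\ee\,b\ln(b/b').
\]
Since $a\le f_B$, the first term is at most $\ee\,a'\ln(f_B/a')\le\ee(f_B-a')=\tau$. Since $\ee\,b'\ln(b'/\tau)\ge0$, the second term is at most $\ee\,b\ln(b/\tau)$. Jensen's inequality for the probability density $b/\tau$ gives
\[
\ee\,b\ln\frac b\tau\le\frac{\tau}{\alpha-1}\ln\ee\Big(\frac b\tau\Big)^\alpha=\frac\tau\theta\ln\frac{\|b\|_\alpha}{\tau}\le\frac{\|b\|_\alpha}{e\theta}.
\]
Thus $L(\cW)\le(\frac12+\frac1{e\theta})\Delta_\alpha(\cW)$, and it remains to note that $\theta\le1/2$.
\end{proof}

Our lower bounds rest on a standard observation about single parity checks; compare \cite{Gallager,WS}.

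\begin{lemma}\label{lem:lower}
If $u_1,\dots,u_j\in\mC_E^\perp$ are linearly independent modulo $\mC_B^\perp$, then $L(\cW)\ge\frac12\sum_{r=1}^j\eta(\cW)^{|u_r|}$.
\end{lemma}

\begin{proof}
The signs $\bfM_r=(-1)^{\langle u_r,\bfX\rangle}$ are independent, uniform, and determined by $\bfM$. Hence $L(\cW)\ge\sum_rI(\bfM_r;\bfZ)$. Let $\bfT$ be the product of $t(\bfZ_i)$ over the support of $u_r$. We have $\ee[t(\bfZ_i)|\bfX_i]=(-1)^{\bfX_i}\eta$ and $\ee[t(\bfZ_i)^2|\bfX_i]=\eta$, so $\ee\bfM_r\bfT=\ee\bfT^2=\eta^{|u_r|}$. The Pinsker and Cauchy--Schwarz inequalities give $I(\bfM_r;\bfZ)\ge\frac12\ee\big(\ee[\bfM_r|\bfZ]^2\big)\ge\frac12\eta^{|u_r|}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$, and let $\cW,\cW'$ be BMS channels such that $\cW'$ is $\epsilon$-noisier than $\cW$. Then every linear coset code satisfies
\[
\frac12\,\eta(\cW')^{d}\le L(\cW')\le\frac6\epsilon\exp\Big(\frac\epsilon2D(\mC_E;\cW)-\frac{\epsilon^2}{6}d\Big).
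\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower} with $j=1$. For the upper bound, put
\begin{equation}\label{eq:param}
\mu=e^{-\epsilon/2},\qquad\alpha=1/\mu,\qquad\theta=1-\mu,\qquad\cV=\cW_\mu .
\end{equation}
Then $1<\alpha<2$ and $\epsilon/3\le\theta\le\epsilon/2$, and $\cV_\mu$ is equivalent to $\cW_{e^{-\epsilon}}$. Proposition~\ref{prop:renyi} gives $D_\alpha(\mC_E;\cV)\le D(\mC_E;\cW)$. By \eqref{eq:lessnoisy} and Lemmas~\ref{lem:contract} and~\ref{lem:entropy},
\[
L(\cW')\le\frac{\Delta_\alpha(\cV_\mu)}{\theta}\le\frac2\theta\exp\Big(\theta D(\mC_E;\cW)-\frac{\theta\epsilon d}{2}\Big).
\]
The bounds on $\theta$ complete the proof.
\end{proof}

To allow light message checks, we show that erasures leave room for a complex noise parameter. Write $g^{(w)}=\sum_{|T|=w}g_T$.

\begin{lemma}\label{lem:complex}
Let $1<\alpha\le2$ and $0<\mu<1$. There is $\delta=\delta(\alpha,\mu)\in(0,1)$ with $\mu(1+\delta)^2\le1$ such that
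\[
\Big\|\sum_{w=0}^n\omega^w\cE_\mu g^{(w)}\Big\|_\alpha\le\|g\|_\alpha
\]
for all $n$, all $Q$, all $g\in L^\alpha(Q^n)$, and all complex $\omega$ within distance $\delta$ of $[0,1]$.
\end{lemma}

\begin{proof}
The operator on the left is the $n$th tensor power of the operator for $n=1$. By Fubini's theorem, it suffices to treat $n=1$ and complex-valued $g$. Write $g=a+b$, where $a$ is constant and $\ee b=0$. The claim becomes
\[
\mu\,\ee|a+\omega b|^\alpha+(1-\mu)|a|^\alpha\le\ee|a+b|^\alpha .
\]
If $a=0$, this follows from $\mu(1+\delta)^2\le1$. Otherwise we may assume that $a=1$, and then it suffices to prove that
\begin{equation}\label{eq:phi}
\mu\,\phi(\omega x)\le\phi(x)\quad\text{for all }x\in\mathbb C,\qquad\text{where }\phi(x)=|1+x|^\alpha-1-\alpha\operatorname{Re}x.
\end{equation}
The function $\phi$ is strictly convex and continuously differentiable. It vanishes at $0$ together with its gradient, has a positive definite Hessian there, and grows like $|x|^\alpha$. Hence there are $c_1,c_2>0$, depending only on $\alpha$, such that
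\[
\phi(x)\ge c_1\min(|x|^2,|x|^\alpha),\qquad|\nabla\phi(x)|\le c_2\min(|x|,|x|^{\alpha-1}).
\]
Let $|\omega-y|\le\delta$ with $y\in[0,1]$. Convexity gives $\phi(yx)\le\phi(x)$. The segment from $yx$ to $\omega x$ has length at most $\delta|x|$ and lies in the disk of radius $2|x|$. Therefore
\[
\phi(\omega x)\le\phi(x)+2c_2\delta\min(|x|^2,|x|^\alpha)\le(1+2c_2\delta/c_1)\phi(x),
\]
which proves \eqref{eq:phi} for small $\delta$.
\end{proof}

\begin{theorem}\label{thm:light}
For every $\epsilon\in(0,1]$ there are $c,K>0$ with the following property. If $\cW,\cW'$ are BMS channels and $\cW'$ is $\epsilon$-noisier than $\cW$, then for every linear coset code and every integer $k\ge0$,
\[
L(\cW')\le K\Big(\sum_{w\le k}A_w\,\eta(\cW)^w\Big)^{1/2}+K\exp\big(D(\mC_E;\cW)-ck\big).
\]
\end{theorem}

\begin{proof}
Use the parameters \eqref{eq:param}, and let $g=f_E-f_B$, where the densities are those of the channel $\cV$. By \eqref{eq:lessnoisy}, Lemma~\ref{lem:entropy}, and Proposition~\ref{prop:renyi},
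\begin{equation}\label{eq:start}
L(\cW')\le\|\cE_\mu g\|_\alpha/\theta,\qquad\|g\|_\alpha\le2\|f_E\|_\alpha\le2\exp(\theta D(\mC_E;\cW)).
\end{equation}
We have $\eta(\cV)=\mu\eta(\cW)$. So by \eqref{eq:density} and \eqref{eq:erasure}, the functions $\cE_\mu g^{(w)}$ are orthogonal, and
\begin{equation}\label{eq:level}
\|\cE_\mu g^{(w)}\|_2^2=A_w\big(\mu^2\eta(\cW)\big)^w .
\end{equation}

Take $\delta$ from Lemma~\ref{lem:complex}. Let $\psi$ be a conformal map of the unit disk onto the open $\delta$-neighborhood of $[0,1]$ with $\psi(0)=0$. Put $\zeta_0=\psi^{-1}(1)$ and $q=|\zeta_0|$. The number $q\in(0,1)$ depends only on $\epsilon$. Consider the $L^\alpha$-valued analytic function
\[
G(\zeta)=\sum_w\psi(\zeta)^w\,\cE_\mu g^{(w)}=\sum_{j\ge0}\zeta^jG_j ,
\]
for which $G(\zeta_0)=\cE_\mu g$. Lemma~\ref{lem:complex} and Cauchy's estimate give $\|G_j\|_\alpha\le\|g\|_\alpha$. Thus
\begin{equation}\label{eq:tail}
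\Big\|\sum_{j>k}\zeta_0^jG_j\Big\|_\alpha\le\frac{q^{k}}{1-q}\|g\|_\alpha .
\end{equation}

Now write $\psi(\zeta)^w=\sum_jc_{j,w}\zeta^j$. We have $c_{j,w}=0$ for $j<w$, and $|c_{j,w}|\le(1+\delta)^w$ by Cauchy's estimate. Consequently,
\[
\sum_{j\le k}\zeta_0^jG_j=\sum_{w\le k}b_w\,\cE_\mu g^{(w)},\qquad\text{where }|b_w|\le\frac{(1+\delta)^w}{1-q}\le\frac{\mu^{-w/2}}{1-q}.
\]
By \eqref{eq:level}, the $L^2$ norm of this function, and hence also its $L^\alpha$ norm, is at most
\[
\frac1{1-q}\Big(\sum_{w\le k}A_w\eta(\cW)^w\Big)^{1/2}.
\]
Together with \eqref{eq:start} and \eqref{eq:tail}, this proves the theorem with $c=\ln(1/q)$ and $K=2/(\theta(1-q))$.
\end{proof}

\subsection{Sharp thresholds}
With the second inequality of Proposition~\ref{prop:renyi}, we can start from a much weaker hypothesis. It suffices that the total variation distance is not extremely close to 1.

\begin{theorem}\label{thm:threshold}
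Let $\mC_B=\ff_2^n$, so that $d$ is the dual distance of $\mC_E$. Let $\epsilon\in(0,1]$, and let $\cW,\cW'$ be BMS channels such that $\cW'$ is $\epsilon$-noisier than $\cW$. Then
\[
(1-\tau(\cW))\,\tau(\cW_{e^{-\epsilon}})\le e^{-\epsilon^2d/12},\qquad(1-\tau(\cW))\,L(\cW')\le\frac{12}{\epsilon}e^{-\epsilon^2d/12}.
\]
In particular, for $0\le p<p'\le1/2$,
\[
\big(1-\tau(\BSC(p))\big)\,\tau(\BSC(p'))\le e^{-(p'-p)^2d/3}.
\]
\end{theorem}

\begin{proof}
Let $\mu=e^{-\epsilon/2}$, $\gamma=\frac{1-\mu}{1+\mu}$, $\alpha=1+\gamma$, and $\beta=1-\gamma$. Then $\alpha\mu=\beta$ and $\theta=1-1/\alpha=(1-\mu)/2\ge\epsilon/6$. On the channel $\cW$ we have $f_B=1$ and $\ee f_E^\beta\ge\ee\min(f_E,1)=1-\tau(\cW)$. The two parts of Proposition~\ref{prop:renyi} give
\[
D_\alpha(\mC_E;\cW_\mu)\le D(\mC_E;\cW_\beta)\le D_\beta(\mC_E;\cW)\le\frac1\gamma\ln\frac1{1-\tau(\cW)} .
\]
Since $\theta\le\gamma$, Lemma~\ref{lem:contract} yields
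\[
\Delta_\alpha(\cW_{e^{-\epsilon}})\le\frac{2e^{-\epsilon^2d/12}}{1-\tau(\cW)}.
\]
The first two claims now follow from $\tau\le\Delta_\alpha/2$, Lemma~\ref{lem:entropy}, and \eqref{eq:lessnoisy}.

For the last claim, take $\epsilon=2(p'-p)$. Replacing erasures by fair bits turns $\BSC(p)_{e^{-\epsilon}}$ into $\BSC(p'')$, where $1-2p''=e^{-\epsilon}(1-2p)\ge1-2p'$. Thus $\BSC(p')$ is a degraded version of $\BSC(p)_{e^{-\epsilon}}$, and degrading a channel does not increase $\tau$.
\end{proof}

When $D(\mC_E;\cW)$ is small enough, the noise margin can be removed.

\begin{theorem}\label{thm:same}
For every linear coset code and every BMS channel with $C(\cW)<1$,
\[
\tau(\cW)^2\le\frac{8D(\mC_E;\cW)+4}{d}\sqrt{\frac{2n}{\kappa(\cW)}} .
\]
In particular, if $d=\Omega(n)$ and $D(\mC_E;\cW)=o(\sqrt n)$, then $\tau(\cW)\to0$.
\end{theorem}

\begin{proof}
Write $D=D(\mC_E;\cW)$ and $\kappa=\kappa(\cW)$. Fix $\xi\in(0,1)$ and put $y=\xi d/2$. Split $f_E=a+b$ with $a=\min(f_E,e^y)$, so that $\|a\|_2^2\le e^y$. The elementary inequality $y(x-e^y)_+\le x\ln x-x+1$ gives $\|b\|_1\le D/y$. By \eqref{eq:norms},
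\[
\tau(\cW_{1-\xi})\le\frac12(1-\xi)^{d/2}e^{y/2}+\frac Dy\le\frac12e^{-\xi d/4}+\frac{2D}{\xi d}\le\frac{2D+1}{\xi d}.
\]
Replace each erasure by a sample from the distribution $P_0=(1-|t|)Q/\kappa$. This produces the channel $\cW^*(\cdot|x)=(1-\xi)\cW(\cdot|x)+\xi P_0$, and $\tau(\cW^*)\le\tau(\cW_{1-\xi})$. Since $P_0\le\cW(\cdot|x)/\kappa$, the $\chi^2$ divergence of $\cW^*(\cdot|x)$ from $\cW(\cdot|x)$ is at most $\xi^2/\kappa$, and so is the KL divergence. By Pinsker's inequality, the outputs of the two channels for any input word are within total variation distance $\xi\sqrt{n/(2\kappa)}$. Hence
\[
\tau(\cW)\le\frac{2D+1}{\xi d}+\xi\sqrt{\frac{2n}{\kappa}} .
\]
This bound is trivially true for $\xi\ge1$, and we minimize it over $\xi>0$.
\end{proof}

\begin{remark}
The scales $d^{-1/2}$ and $\sqrt n$ in the last two theorems cannot be improved in general. Let $\cW$ erase with probability $1/2$, let $\mC_B=\ff_2^n$, and let $\mC_E$ be a random linear code of dimension $n/2$. An eavesdropper who sees $j$ coordinates learns $(j-n/2)_++O(1)$ bits on average. So a typical code has $d=\Omega(n)$ and $L(\cW)=\Theta(\sqrt n)$, while $\tau(\cW_{e^{-\epsilon}})$ stays away from 0 and 1 for $0\le\epsilon=O(n^{-1/2})$.
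\end{remark}

\section{Linear codes in BMS-BMS wiretap channels}

\subsection{Codes that attain capacity}
In general, $D(\mC_E;\cW)$ cannot be replaced with $L(\cW)$ in Theorem~\ref{thm:main}. A random pair of codes of small positive rate that carries one message bit has $d=\Omega(n)$ and $L\le\ln2$, yet the eavesdropper can decode it. For codes that attain the secrecy capacity, however, weak secrecy itself suffices.

\begin{theorem}\label{thm:wtc}
Consider a sequence of binary linear coset codes of length $n\to\infty$.
\begin{enumerate}
\item[(a)] Let $\cW_B,\cW_E$ be BMS channels, with $\cW_E$ strictly noisier than $\cW_B$. Suppose that the message rate tends to $C_s=C(\cW_B)-C(\cW_E)$, the error probability on $\cW_B$ tends to zero, and $L(\cW_E)=o(n)$. Let $\cW'$ be any BMS channel of positive capacity that is strictly noisier than $\cW_E$. Then
\begin{equation}\label{eq:iff}
L(\cW')=e^{-\Omega(n)}\quad\text{if and only if}\quad d=\Omega(n).
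\end{equation}
Moreover, $L(\cW')\to0$ whenever $\sum_{w\le\delta n}A_w\eta(\cW_E)^w\to0$ for some $\delta>0$.
\item[(b)] Let $\cV$ be a BSC. Suppose that the rate of $\mC_E$ tends to $C(\cV)$ and its decoding error probability on $\cV$ tends to zero. Then \eqref{eq:iff} holds for every BMS channel $\cW'$ with $0<C(\cW')<C(\cV)$.
\end{enumerate}
\end{theorem}

The number $C_s$ in part (a) is the secrecy capacity of $(\cW_B,\cW_E)$ \cite{vanDijk}.

\begin{proof}
(a) By Theorems~\ref{thm:main} and~\ref{thm:light}, it suffices to show that $D(\mC_E;\cW_E)=o(n)$. Fano's inequality gives $L(\cW_B)=nC_s\ln2+o(n)$. By \eqref{eq:L},
\[
L(\cW_B)-L(\cW_E)=\big[D(\mC_E;\cW_B)-D(\mC_E;\cW_E)\big]-\big[D(\mC_B;\cW_B)-D(\mC_B;\cW_E)\big].
\]
Since $\cW_B$ is less noisy than $\cW_E$, identity \eqref{eq:DI} shows that the first bracket is at most $nC_s\ln2$. So the second bracket is at most $o(n)$.

On the other hand, for some fixed $\lambda<1$,
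\[
D(\mC_B;\cW_E)\le D(\mC_B;(\cW_B)_\lambda)\le\lambda D(\mC_B;\cW_B).
\]
The first inequality is \eqref{eq:lessnoisy} for the pair $(\ff_2^n,\mC_B)$. For the second, the chain rule and convexity give
\[
D(P_{\bfY_S}\|Q^{|S|})\le\sum_{i\in S}\ee D(P_{\bfY_i|\bfY_1,\dots,\bfY_{i-1}}\|Q),
\]
and we average over the set $S$ of unerased coordinates.

It follows that $(1-\lambda)D(\mC_B;\cW_B)=o(n)$, and therefore $D(\mC_B;\cW_E)=o(n)$. By \eqref{eq:L}, we obtain $D(\mC_E;\cW_E)=L(\cW_E)+D(\mC_B;\cW_E)=o(n)$.

(b) Fano's inequality and \eqref{eq:DI} give $D(\mC_E;\cV)=o(n)$. Choose $\xi$ so that $\cW=(\cW')^{+\xi}$ has the same capacity as $\cV$. As in \cite[Sec.~4]{PB25}, we use the fact that every BMS channel is more capable than the BSC of the same capacity \cite[Lemma~7.1]{Sasoglu}, and that this order extends to $n$ uses \cite[Prob.~6.18]{CK}. By \eqref{eq:DI}, this gives $D(\mC_E;\cW)\le D(\mC_E;\cV)=o(n)$. Since $\cW'$ is strictly noisier than $\cW$, Theorem~\ref{thm:main} applies.
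\end{proof}

\subsection{Regular LDPC codes}
For an ensemble that is weakly secure on every channel of capacity below $R_E$, the noise margin costs nothing, because we can apply our bounds to a channel slightly better than $\cW_E$.

\begin{theorem}\label{thm:ldpc}
Let $\cW_B,\cW_E$ be BMS channels, and let $0<C(\cW_E)<R_E<R_B<C(\cW_B)$. Put $a^*=1/\ln(1/\eta(\cW_E))$, and let $s=(a+o(1))\ln n$ with $a>0$. There is $b>0$ such that, with probability $1-o(1)$, a pair of codes from $\mathrm{NC}(n,R_B,R_E,s)$ has the following properties:
\begin{enumerate}
\item its message rate is $R_B-R_E+o(1)$;
\item its error probability on $\cW_B$ under maximum likelihood decoding is $o(1)$;
\item $L(\cW_E)\le n^{-b}$ if $a>a^*$, and $L(\cW_E)\ge n^{b}$ if $a<a^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a sufficiently small $\rho>0$, and let $\Gamma$ be the set of words of weight at most $\rho n$ or at least $(1-\rho)n$. Then $|\Gamma|\le2^{nh(\rho)+1}$. Let $\mC$ be either of the two codes, with design rate $R$, with $\ell$ layers, and with $m$ checks. By \eqref{eq:Hv},
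\begin{equation}\label{eq:middle}
\Pr(v\in\mC)\le2^{-m+o(n)}\qquad\text{uniformly in }v\notin\Gamma .
\end{equation}

\emph{Rate and reliability.} These claims are standard, and we include the argument because $s$ grows with $n$. By \eqref{eq:middle}, $\ee|\mC|\le2^{Rn+o(n)}$. Since always $|\mC|\ge2^{n-m}$, Markov's inequality proves (1).

For (2), let $\mC=\mC_B$ and transmit zero. An error requires a nonzero $v\in\mC$ with $F_v(\bfY)\ge F_0(\bfY)$. Fix $R'\in(R_B,C(\cW_B))$. With probability $1-o(1)$ we have $F_0(\bfY)\ge2^{R'n}$. Since $\sum_vF_v=2^n$, at most $2^{(1-R')n}$ words reach this value. By \eqref{eq:middle}, the words outside $\Gamma$ contribute $o(1)$ to the average error probability. The words of weight at least $(1-\rho)n$ contribute $o(1)$ by the Bhattacharyya bound, if $\rho$ is small.

It remains to exclude codewords of weight $1\le w\le\rho n$. By \eqref{eq:Hv}, the expected number of those with $w>n/(16s)$ is at most $2^{nh(\rho)+o(n)}((1+e^{-1/8})/2)^m=o(1)$. For $w\le n/(16s)$, place the $w$ ones in the blocks of a layer one at a time. If all checks of the layer are satisfied, at least $w/2$ of the ones fall in a block that was already hit. This has probability at most $2^w(2ws/n)^{w/2}$. The expected number of such codewords is thus at most
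\[
\sum_{1\le w\le n/(16s)}\Big(\frac{en}{w}\Big(\frac{8ws}{n}\Big)^{\ell/2}\Big)^w\le\sum_{w\ge1}\big(16es\,2^{-\ell/2}\big)^w=o(1).
\]
Markov's inequality now proves (2).

\emph{The case $a<a^*$.} By (1), the parity-check matrix of $\mC_E$ has $\Omega(n)$ rows that are independent modulo $\mC_B^\perp$. Lemma~\ref{lem:lower} gives $L(\cW_E)\ge n^{1-a/a^*-o(1)}$.

From now on, let $a>a^*$ and $\mC=\mC_E$. By \eqref{eq:enhance}, we can choose $\cW=\cW_E^{+\xi}$ so that $C(\cW)<R_E$ and $a\ln(1/\eta)>1$, where $\eta=\eta(\cW)$. We bound the two terms in Theorem~\ref{thm:light}.

\emph{Weak secrecy.} Let $\bfZ$ be the output of $\cW$ for the zero word. Since $f_\mC$ is invariant under $\mC$, we have $D(\mC;\cW)=\ee\ln f_\mC(\bfZ)$. Also, $f_\mC\le2^{m-n}\sum_{v\in\mC}F_v$. Jensen's inequality and \eqref{eq:middle} give
\[
\ee_{\bfH}D(\mC;\cW)\le\ee\ln\Big(2^{o(n)}+2^{m-n}\sum_{v\in\Gamma}F_v(\bfZ)\Big).
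\]
The second summand never exceeds $2^m$. Further, $\ee[F_v(\bfZ)/F_0(\bfZ)]\le1$ for every $v$, and $\frac1n\log_2F_0(\bfZ)\to C(\cW)$ in probability. If $C(\cW)+h(\rho)<R_E$, the second summand is therefore at most 1 with probability $1-o(1)$. Hence $\ee_{\bfH}D(\mC;\cW)=o(n)$, and $D(\mC;\cW)=o(n)$ with probability $1-o(1)$.

\emph{Light checks.} The rows of each layer add up to the all-ones word $\mathbf1$. So every word of $\mC^\perp$ has the form $u_J$ or $u_J+\mathbf1$, where $u_J$ is the sum of a set $J$ of rows that contains at most half of each layer. Suppose that $J$ has $j_r$ rows in layer $r$ and $j$ rows in all. Then $u_J$ is a sum of independent uniform vectors of weights $j_rs\le n/2$. Choose $\sigma\in(0,1/2)$ so that $\eta_1=\eta(1+2\sigma\eta^{-2})$ still satisfies $a\ln(1/\eta_1)>1$.

First let $js\le\sigma n$, and place the $js$ ones one at a time. Given the past, each of them lands on a previously used coordinate with probability at most $2\sigma$. If this happens $N$ times, then $|u_J|\ge js-2N$. Therefore $\ee\,\eta^{|u_J|}\le\eta_1^{js}$, and
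\begin{equation}\label{eq:few}
\ee\sum_{1\le|J|\le\sigma n/s}\eta^{|u_J|}\le\sum_{j\ge1}(n\eta_1^s)^j=n^{-\Omega(1)}.
\end{equation}
For these sets $J$, and for the empty set, the word $u_J+\mathbf1$ has weight greater than $n/2$.

Now let $js>\sigma n$. A uniform vector of weight $j_rs$ is a Bernoulli$(j_rs/n)$ vector conditioned on an event of probability at least $1/(n+1)$. The sum of the unconditioned vectors has independent coordinates, with bias $\prod_r(1-2j_rs/n)\in[0,e^{-2js/n}]$. Thus
\[
\max_v\Pr(u_J=v)\le(n+1)^\ell\Big(\frac{1+e^{-2js/n}}{2}\Big)^n .
\]
There are $2^{o(n)}$ sets $J$ with $\sigma n/s<j\le n/\sqrt s$, and for them this bound is at most $2^{o(n)}((1+e^{-2\sigma})/2)^n$. There are at most $2^m$ sets with $j>n/\sqrt s$, and for them it is $2^{-n+o(n)}$. The sum over both ranges is $e^{-\Omega(n)}$. A union bound over $v$ shows that for a small $\delta\in(0,1/2)$, with probability $1-o(1)$, none of these words $u_J$ and $u_J+\mathbf1$ has weight at most $\delta n$.

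Together with \eqref{eq:few} and Markov's inequality, this shows that $\sum_{w\le\delta n}A_w\eta^w=n^{-\Omega(1)}$ with probability $1-o(1)$. Since $\cW_E$ is strictly noisier than $\cW$, Theorem~\ref{thm:light} with $k=\lfloor\delta n\rfloor$ gives $L(\cW_E)\le n^{-\Omega(1)}+e^{-\Omega(n)}$.
\end{proof}

This settles the question of strong secrecy raised in \cite{PB25}, with a critical row weight that does not depend on the gap to capacity. We have not addressed efficient decoding. Our proof of Theorem~\ref{thm:light} also gives a poor dependence of $c$ on $\epsilon$, and it would be useful to know whether this dependence can be made polynomial, as it is in Theorem~\ref{thm:main}.

\section*{Appendix: Proof of Proposition~\ref{prop:renyi}}

We begin with one channel use. Denote by $\cV\circ\pi$ the output distribution of $\cV$ for the input distribution $\pi$.

\begin{lemma}\label{lem:one}
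For every BMS channel $\cV$ and every distribution $\pi$ on $\ff_2$,
\[
D_\alpha(\cV\circ\pi\|Q_\cV)\le\alpha D(\cV\circ\pi\|Q_\cV)\qquad\text{if }1<\alpha\le2.
\]
The reverse inequality holds if $0<\alpha<1$.
\end{lemma}

\begin{proof}
The density of $\cV\circ\pi$ is $1+\zeta$, where $\zeta=(\pi(0)-\pi(1))t$ is distributed symmetrically in $[-1,1]$ under $Q_\cV$. Put
\[
\varphi_\alpha(x)=\frac{(1+x)^\alpha+(1-x)^\alpha-2}{2(\alpha-1)},\qquad\varphi_1(x)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}{2}.
\]
Both functions vanish at $0$ together with their first derivatives, and $\varphi_1''(x)=1/(1-x^2)\ge1$. For $1<\alpha\le2$, concavity of $y\mapsto y^{2-\alpha}$ gives
\[
\varphi_\alpha''(x)=\frac\alpha2\Big[\Big(\frac1{1+x}\Big)^{2-\alpha}+\Big(\frac1{1-x}\Big)^{2-\alpha}\Big]\le\alpha\Big(\frac1{1-x^2}\Big)^{2-\alpha}\le\alpha\varphi_1''(x).
\]
Thus $\varphi_\alpha\le\alpha\varphi_1$, and
\[
D_\alpha(\cV\circ\pi\|Q_\cV)=\frac{\ln\big(1+(\alpha-1)\ee\varphi_\alpha(\zeta)\big)}{\alpha-1}\le\ee\varphi_\alpha(\zeta)\le\alpha\,\ee\varphi_1(\zeta)=\alpha D(\cV\circ\pi\|Q_\cV).
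\]
For $0<\alpha<1$, every inequality in the last two displays is reversed.
\end{proof}

We turn to the proposition. Put $\cV=\cW_\lambda$, $\cV'=\cW_{\alpha\lambda}$, and $r=\alpha/(\alpha-1)$. Erasures scale the KL divergence linearly, so for every $\pi$,
\begin{equation}\label{eq:scale}
\alpha D(\cV\circ\pi\|Q_\cV)=\alpha\lambda D(\cW\circ\pi\|Q_\cW)=D(\cV'\circ\pi\|Q_{\cV'}).
\end{equation}
We use the following standard identity, which is checked by expanding the logarithms. If $\nu\ll P\ll Q$, and $P^{(\alpha)}$ is the distribution whose density with respect to $Q$ is proportional to $(dP/dQ)^\alpha$, then
\begin{equation}\label{eq:variational}
D(\nu\|Q)-rD(\nu\|P)=D_\alpha(P\|Q)-\frac{D(\nu\|P^{(\alpha)})}{\alpha-1}.
\end{equation}

Let $P_\mC$ be the uniform distribution on $\mC$, and let $f=f_\mC$ be the output density for the channel $\cV$. Let $P$ be the joint distribution of the input and the output. Define $(\bfX,\bfY)$ to have the tilted distribution
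\[
\widetilde P(x,dy)=\frac{f(y)^{\alpha-1}}{\ee_{Q_\cV^n}f^\alpha}\,P_\mC(x)\,\cV^n(dy|x)
\]
on the set where $f>0$. Since $f$ is invariant under $\mC$, the integral of $f^{\alpha-1}$ against $\cV^n(\cdot|x)$ is the same for all $x\in\mC$. Hence $\bfX$ \emph{is still uniform on $\mC$}. This is the only place where linearity is used. Direct substitution gives
\begin{equation}\label{eq:tilt}
D_\alpha(\mC;\cV)=D(P_{\bfY}\|Q_\cV^n)-rD(\widetilde P\|P).
\end{equation}

Let $\bfZ$ be the output of $n$ uses of $\cV'$ with input $\bfX$, conditionally independent of $\bfY$ given $\bfX$. Then $D(P_{\bfZ}\|Q_{\cV'}^n)=D(\mC;\cV')$. All divergences below are finite, because the densities with respect to $Q_\cV^n\times Q_{\cV'}^n$ and the function $f^\alpha|\ln f|$ are bounded. Put
\[
\bfU_i=(\bfY_1,\dots,\bfY_{i-1},\bfZ_{i+1},\dots,\bfZ_n),
\]
and let $\pi_i$ and $\nu_i$ be the conditional distributions of $\bfX_i$ and $\bfY_i$ given $\bfU_i$. The conditional distribution of $\bfZ_i$ given $\bfU_i$ is $\cV'\circ\pi_i$. We replace the coordinates of $\bfZ$ by those of $\bfY$ one at a time, and the chain rule gives
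\begin{equation}\label{eq:telescope}
D(P_{\bfY}\|Q_\cV^n)-D(\mC;\cV')=\sum_{i=1}^n\ee\big[D(\nu_i\|Q_\cV)-D(\cV'\circ\pi_i\|Q_{\cV'})\big].
\end{equation}
Further, by the chain rule, the conditional independence of $\bfY$ and $\bfZ$, and the joint convexity of divergence,
\begin{equation}\label{eq:cost}
D(\widetilde P\|P)=\sum_{i=1}^n\ee D\big(P_{\bfY_i|\bfX,\bfU_i}\,\big\|\,\cV(\cdot|\bfX_i)\big)\ge\sum_{i=1}^n\ee D(\nu_i\|\cV\circ\pi_i).
\end{equation}

Let $1<\alpha\le2$, so that $r>0$. Combining \eqref{eq:tilt}--\eqref{eq:cost} and then applying \eqref{eq:variational}, we obtain
\begin{align*}
D_\alpha(\mC;\cV)-D(\mC;\cV')&\le\sum_{i=1}^n\ee\big[D(\nu_i\|Q_\cV)-rD(\nu_i\|\cV\circ\pi_i)-D(\cV'\circ\pi_i\|Q_{\cV'})\big]\\
&\le\sum_{i=1}^n\ee\big[D_\alpha(\cV\circ\pi_i\|Q_\cV)-D(\cV'\circ\pi_i\|Q_{\cV'})\big]\le0 .
\end{align*}
The last step uses Lemma~\ref{lem:one} and \eqref{eq:scale}. If $0<\alpha<1$, then $r<0$ and $\alpha-1<0$, and all three inequalities are reversed. \qed

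\begin{thebibliography}{99}\small

\bibitem{BTV} M.~Bellare, S.~Tessaro, and A.~Vardy. Semantic security for the wiretap channel. In \emph{Proc. CRYPTO}, 2012.

\bibitem{BHS} G.~Blachar, J.~Hermon, and J.~Salez. Cutoff on abelian groups. arXiv:2611.23180, 2026.

\bibitem{BL} M.~R. Bloch and J.~N. Laneman. Strong secrecy from channel resolvability. \emph{IEEE Trans. Inf. Theory}, 59(12):8077--8098, 2013.

\bibitem{BG} A.~Bogdanov and S.~Guo. Sparse extractor families for all the entropy. arXiv:1207.6260, 2012.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, 2nd edition, 2011.

\bibitem{DDRT} T.~Debris-Alazard, L.~Ducas, N.~Resch, and J.-P. Tillich. Smoothing codes and lattices: Systematic study and new bounds. \emph{IEEE Trans. Inf. Theory}, 69, 2023.

\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 178, 2020.

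\bibitem{Gallager} R.~G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{Hayashi} M.~Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. \emph{IEEE Trans. Inf. Theory}, 57, 2011.

\bibitem{HK} J.~Hou and G.~Kramer. Effective secrecy: Reliability, confusion and stealth. In \emph{Proc. IEEE ISIT}, 2014.

\bibitem{KM} J.~K\"orner and K.~Marton. Comparison of two noisy channels. In \emph{Topics in Information Theory (Keszthely, 1975)}. North-Holland, 1977.

\bibitem{MW} U.~Maurer and S.~Wolf. Information-theoretic key agreement: From weak to strong secrecy for free. In \emph{Proc. EUROCRYPT}, 2000.

\bibitem{MN} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ. Math. IH\'ES}, 119, 2014.

\bibitem{MRRSW} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas, and M.~Wootters. LDPC codes achieve list decoding capacity. In \emph{Proc. IEEE FOCS}, 2020.

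\bibitem{PB23} M.~Pathegama and A.~Barg. Smoothing of binary codes, uniform distributions, and applications. arXiv:2308.11009, 2023.

\bibitem{PB25} M.~Pathegama and A.~Barg. Regular LDPC codes on BMS wiretap channels: Security bounds. arXiv:2502.06058, 2025.

\bibitem{PS25} F.~Pedrotti and J.~Salez. A new cutoff criterion for non-negatively curved chains. arXiv:2501.13079, 2025.

\bibitem{PS26} F.~Pedrotti and J.~Salez. The local product condition implies cutoff. arXiv:2607.05345, 2026.

\bibitem{PSW} F.~Pernice, O.~Sprumont, and M.~Wootters. List-decoding capacity implies capacity on the $q$-ary symmetric channel. In \emph{Proc. ACM STOC}, 2025.

\bibitem{Salez} J.~Salez. Cutoff for non-negatively curved Markov chains. arXiv:2102.05597, 2021.

\bibitem{Sam} A.~Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Trans. Inf. Theory}, 66, 2020.

\bibitem{Sasoglu} E.~\c{S}a\c{s}o\u{g}lu. \emph{Polar Coding Theorems for Discrete Systems}. PhD thesis, EPFL, 2011.

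\bibitem{TDCMM} A.~Thangaraj, S.~Dihidar, A.~R. Calderbank, S.~W. McLaughlin, and J.-M. Merolla. Applications of LDPC codes to the wiretap channel. \emph{IEEE Trans. Inf. Theory}, 53, 2007.

\bibitem{TZ} J.-P. Tillich and G.~Z\'emor. Discrete isoperimetric inequalities and the probability of a decoding error. \emph{Combin. Probab. Comput.}, 9, 2000.

\bibitem{TW} H.~Tyagi and S.~Watanabe. Strong converse using change of measure arguments. arXiv:1805.04625, 2018.

\bibitem{vanDijk} M.~van Dijk. On a special class of broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory}, 43, 1997.

\bibitem{WS} G.~Wiechman and I.~Sason. Improved bounds on the parity-check density and achievable rates of binary linear block codes with applications to LDPC codes. arXiv:cs/0505057, 2005.

\bibitem{Wyner} A.~D. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 54(8):1355--1387, 1975.

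\end{thebibliography}

\end{document}
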